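# Forward-backward algorithms with strong negative inertia: period two or arbitrary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the behaviour of László's inertial forward-backward algorithms PADISNO and c-PADISNO when the inertial parameter is too negative for their convergence theory, that is, for $\alpha\le-\frac12$ and $\alpha\le-1$, respectively. The answer depends on the second parameter $\beta$, which fixes the point where the gradient is evaluated. If $\beta=-1$ or $\beta=-\frac12$, the algorithm is a block descent method for two coupled copies of the problem. Below a step size that we find exactly, the even and the odd iterates of every bounded sequence then converge. For every other $\beta$ and every step size, however small, the algorithm can reproduce the orbits in any given ball of any semi-algebraic $C^2$ diffeomorphism. The two exceptional values correspond to the two subgroups of $\mathbb Z_2$, and we prove the analogous classification for algorithms with $k$ steps of memory. We also show that c-PADISNO with $\beta=-\frac12$ and $|\alpha|<1$ converges on non-convex problems exactly for the step sizes $s<2(1-\alpha)/L$. This range approaches $4/L$, a value that no choice of inertial parameters allows.

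**Key words:** inertial proximal-gradient algorithm; negative inertia; non-convex optimization; periodic orbit; potential game; Kurdyka-Łojasiewicz inequality

**AMS subject classifications:** 90C26; 90C30; 65K10; 37N40

## 1 Introduction

Fix $L>0$. We study the problem
$$\inf_{x\in\mathbb R^m}f(x)+g(x),\tag{1}$$
where $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous and $g:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient. László [13] investigated the following method, which we take with constant parameters $\alpha,\beta\in\mathbb R$ and $s>0$. Starting from $x_{-1}=x_0$, set
$$\begin{cases}y_n=x_n+\alpha(x_n-x_{n-1}),\\ z_n=x_n+\beta(x_n-x_{n-1}),\\ x_{n+1}\in\operatorname{prox}_{sf}\big(y_n-s\nabla g(z_n)\big).\end{cases}\tag{2}$$
It is called PADISNO when $f$ is only assumed bounded from below, and c-PADISNO when $f$ is convex. We treat both at once by putting
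$$\sigma=0\ \text{ for PADISNO},\qquad\sigma=1\ \text{ for c-PADISNO}.$$
Convergence is proved in [13], under a Kurdyka-Łojasiewicz (KL) assumption, when
$$\boxed{|\alpha|<\frac{1+\sigma}{2}\quad\text{and}\quad s<\frac{1+\sigma-2|\alpha|}{L(2|\beta|+1)}.}\tag{3}$$

A distinctive feature of [13] is that $\alpha$ and $\beta$ may be negative. Its experiments often favour negative values, and it notes that they lack a geometric interpretation. The lower bound on $\alpha$ in (3) marks a real obstruction. Let $\alpha\le-\frac{1+\sigma}2$ and $g=0$, and let $f$ be the indicator function of $\{-1,1\}$ if $\sigma=0$, or of $[-1,1]$ if $\sigma=1$. Then $x_n=(-1)^n$ satisfies the recursion. We ask whether this is the worst that can happen: *when the inertia is too negative, do the iterates at least settle into period two?*

We first place this question in the literature. The case $\beta=0$, $\alpha\ge0$ was studied in [6, 18], and different non-negative parameters in [22]. Liang, Fadili and Peyré [14] allow negative parameters and longer memory, under a smallness condition and for $s<1/L$. For monotone inclusions, momentum down to $-1$, excluded, is admitted in [17]. We know of no result on the non-convex problem (1) in the range $\alpha\le-\frac{1+\sigma}2$. Cycles of the heavy ball method with positive momentum are constructed in [8, 12]. Negative momentum is used in [10, 21] to solve games, whereas here a game appears inside a minimization algorithm.

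Our arguments have two further antecedents. For threshold automata and neural networks, symmetric or palindromic interactions are known to yield an energy function and to force short periods [11, 15, 19]. Our energy is of this kind when $g=0$, and once it is found we proceed as in the analysis of the PALM algorithm [5]. Learning dynamics in games are known to be able to imitate very general dynamical systems [1], and our negative result is in that spirit.

We call problem (1) *admissible* if $f$ and $g$ are as above and semi-algebraic, and $f$ is bounded from below ($\sigma=0$) or convex ($\sigma=1$). The dimension $m$ is arbitrary. A sequence is *asymptotically $k$-periodic* if each of the $k$ subsequences $(x_{kn+i})_n$ converges. Our first result answers the question for all the negative values of $\alpha$ excluded by (3).

**Theorem 1.** *Let $\alpha\le-\frac{1+\sigma}2$, $\beta\in\mathbb R$ and $s>0$. The following statements are equivalent.*

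(i) *For every admissible problem, every bounded sequence generated by (2) is asymptotically $2$-periodic.*

(ii) *$\beta\in\{-1,-\frac12\}$ and $sL|\beta|<\sigma-\alpha$.*

*If $\beta\notin\{-1,-\frac12\}$, then (i) fails already for $m=4$, on an open set of starting points.*

Outside the two exceptional values of $\beta$, reducing the step size does not restrict the dynamics.

**Theorem 2.** *Let $\alpha\le-\frac{1+\sigma}2$, $\beta\notin\{-1,-\frac12\}$ and $s>0$. Let $\Phi$ be a semi-algebraic $C^2$ diffeomorphism of $\mathbb R^d$ and let $r>0$. Then there exist $N\ge1$ and an admissible problem on $\mathbb R^{2d+4}$, with $\operatorname{dom}f$ compact, with the following property. Whenever $\|\Phi^j(u)\|\le r$ for all $j\ge0$, there is a starting point $x_{-1}=x_0$ from which (2) generates exactly one sequence, and the first $d$ coordinates of $x_{2Nj+1}$ equal $\Phi^j(u)$ for all $j\ge0$.*

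For example, the Hénon map $\Phi(u_1,u_2)=(10-u_2-u_1^2,u_1)$ has a compact invariant set on which it is conjugate to the full shift on two symbols [7]. The algorithm reproduces all orbits in this set on a single problem in $\mathbb R^8$.

The structure behind the exceptional values is also useful when $|\alpha|<1$.

**Theorem 3.** *Consider c-PADISNO.*

(a) *Let $\beta=-\frac12$ and $|\alpha|<1$. Every bounded generated sequence converges to a critical point of $f+g$, for every admissible problem, if and only if*
$$s<\frac{2(1-\alpha)}{L}.$$

(b) *Let $s\ge4/L$. For all $\alpha,\beta\in\mathbb R$ the algorithm diverges on some one-dimensional convex quadratic problem.*

For $\beta=-\frac12$, condition (3) gives $s<(1-|\alpha|)/L$, which tends to $0$ as $\alpha\to-1$. The exact bound tends to $4/L$.

### 1.1 A motivating observation

Let $\beta\ne0$ and put
$$J(p,q)=-\frac1\beta\,g\big((1+\beta)q-\beta p\big)+\frac{1+\alpha}{2s}\|p-q\|^2 .$$
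Then (2) can be rewritten as
$$x_{n+1}\in\operatorname{prox}_{sf}\big(x_{n-1}-s\nabla_pJ(x_{n-1},x_n)\big).$$
So the even and the odd iterates act as two players. They take turns making a forward-backward step on their own cost $f(p)+J(p,q)$, where $q$ is the position of the opponent.

For $\beta=-\frac12$ the function $J$ is symmetric. For $\beta=-1$ it becomes symmetric after adding $g(q)$, which does not affect the player $p$. In both cases the game is a potential game in the sense of [16], with potential
$$E(p,q)=f(p)+f(q)+g\big((1+\beta)q-\beta p\big)+g\big((1+\beta)p-\beta q\big)+\frac{1+\alpha}{2s}\|p-q\|^2 .\tag{4}$$

For any other $\beta$, the players evaluate $\nabla g$ at two different points, and each point depends on the opponent. Strong negative inertia can keep the players far apart. We can then prescribe $g$ independently near the two points, so that the two costs become unrelated.

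### 1.2 The organization of the paper

Section 2 collects the tools we use. Section 3 states a convergence theorem and its converse for an abstract scheme with $k$ steps of memory. Their proofs are in the Appendix. Section 4 treats the two exceptional values of $\beta$ and proves Theorem 3. Section 5 treats all other values and proves Theorems 1 and 2. Section 6 applies the results to image restoration, and Section 7 concludes.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential [20] and $\iota_D$ for the indicator function of a set $D$. A point $x$ is critical for $F$ if $0\in\partial F(x)$. The proximal map is
$$\operatorname{prox}_{sf}(w)=\operatorname*{argmin}_x\Big\{f(x)+\frac1{2s}\|x-w\|^2\Big\}.$$
If $x^+\in\operatorname{prox}_{sf}(w)$, then $\frac1s(w-x^+)\in\partial f(x^+)$ and
$$f(x^+)+\frac1{2s}\|x^+-w\|^2+\frac{\sigma}{2s}\|x-x^+\|^2\le f(x)+\frac1{2s}\|x-w\|^2\quad\text{for all }x.\tag{5}$$
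Adding two instances of (5) gives
$$\langle p-q,w-w'\rangle\ge\sigma\|p-q\|^2\quad\text{for }p\in\operatorname{prox}_{sf}(w),\ q\in\operatorname{prox}_{sf}(w').\tag{6}$$
Passing to the limit in (5) and using lower semicontinuity gives
$$x_l\in\operatorname{prox}_{sf}(w_l),\ (x_l,w_l)\to(\bar x,w)\ \Longrightarrow\ \bar x\in\operatorname{prox}_{sf}(w),\ f(x_l)\to f(\bar x).\tag{7}$$

A proper lower semicontinuous function $F$ is a *KL function* if, for each $\bar u\in\operatorname{dom}\partial F$,
$$\varphi'(F(u)-F(\bar u))\operatorname{dist}(0,\partial F(u))\ge1$$
for all $u$ near $\bar u$ with $F(\bar u)<F(u)<F(\bar u)+\eta$. Here $\eta>0$ and the function $\varphi$ may depend on $\bar u$. The latter is continuous and concave on $[0,\eta)$, vanishes at $0$, and is $C^1$ with $\varphi'>0$ on $(0,\eta)$. If $\varphi(t)=Ct^{1-\theta}$ with $\theta\in[0,1)$, then $\theta$ is a *KL exponent* at $\bar u$. Proper lower semicontinuous functions that are semi-algebraic, or more generally definable in an o-minimal structure, are KL functions [4].

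**Theorem 4** ([3, Theorem 2.9]; for the rates see [2, 9]). *Let $F$ be a KL function and let $(V_j)$ be a sequence in $\operatorname{dom}F$ such that, for some $C_1,C_2>0$:*

(H1) *$F(V_j)-F(V_{j+1})\ge C_1\|V_{j+1}-V_j\|^2$ for all $j$;*

(H2) *for all $j$, $\partial F(V_{j+1})$ contains a vector of norm at most $C_2\|V_{j+1}-V_j\|$;*

(H3) *along some subsequence, $V_j\to V^*$ and $F(V_j)\to F(V^*)$.*

*Then $\sum_j\|V_{j+1}-V_j\|<\infty$, $V_j\to V^*$, and $V^*$ is critical. If $\theta$ is a KL exponent at $V^*$, the convergence is finite for $\theta=0$, linear for $\theta\in(0,\frac12]$, and of order $O(j^{-\frac{1-\theta}{2\theta-1}})$ for $\theta\in(\frac12,1)$.*

In the constructions, $\psi$ denotes a fixed semi-algebraic $C^2$ cut-off function on the relevant Euclidean space. It takes values in $[0,1]$, equals $1$ on the closed unit ball, and vanishes outside the ball of radius $2$. One may take a piecewise polynomial function of the norm.

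Replacing $(f,g,s,L)$ by $(sf,sg,1,sL)$ does not change the iterates. We therefore build all counterexamples with $s=1$, and with the Lipschitz bound $h=sL$.

## 3 Abstract convergence results

Let $k\ge2$, and let $a_1,\dots,a_k$ and $b_1,\dots,b_k$ be real weights with $\sum a_j=\sum b_j=1$. From arbitrary points $x_{1-k},\dots,x_0$, consider the multi-step scheme (compare [14])
$$x_n\in\operatorname{prox}_{sf}\Big(\sum_{j=1}^ka_jx_{n-j}-s\nabla g\Big(\sum_{j=1}^kb_jx_{n-j}\Big)\Big),\qquad n\ge1.\tag{8}$$
We identify $\{1,\dots,k\}$ with $\mathbb Z_k$, so that the index $k$ is the neutral element. We shall need two conditions.

(V1) $a_j=a_{k-j}$ for $1\le j<k$.

(V2) There is a subgroup $H$ of $\mathbb Z_k$ such that $b_j=1/|H|$ for $j\in H$ and $b_j=0$ otherwise.

For $u=(u_i)_{i\in\mathbb Z_k}\in(\mathbb R^m)^k$, put $\bar u_i=\sum_jb_ju_{i-j}$ and
$$E(u)=\sum_if(u_i)+\Psi(u),\qquad\Psi(u)=\sum_ig(\bar u_i)+\frac1{4s}\sum_i\sum_{j=1}^{k-1}a_j\|u_i-u_{i-j}\|^2.\tag{9}$$

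**Theorem 5.** *Assume (V1), (V2) and $sLb_k<\sigma+a_k$, and let $E$ be a KL function. If a sequence generated by (8) is bounded, then $\sum_n\|x_n-x_{n-k}\|<\infty$. Its $k$ subsequences converge to the components of a critical point of $E$, with the rates of Theorem 4. The limits form a $k$-periodic solution of (8).*

When the oldest iterate carries the largest weight, these conditions are also necessary.

**Theorem 6.** *Let $\sigma=0$ and $s>0$, and assume that $a_k>a_j$ for $1\le j<k$. The following statements are equivalent.*

(i) *For every admissible problem, every bounded sequence generated by (8) is asymptotically $k$-periodic.*

(ii) *(V1) and (V2) hold, and $sLb_k<a_k$.*

Thus the number of admissible ways to choose the gradient weights equals the number of divisors of $k$.

Algorithm (2) is the case $k=2$, with
$$(a_1,a_2)=(1+\alpha,-\alpha),\qquad(b_1,b_2)=(1+\beta,-\beta).$$
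Here (V1) always holds. The subgroup $\{0\}$ gives $\beta=-1$, the subgroup $\mathbb Z_2$ gives $\beta=-\frac12$, and (9) reduces to (4). Theorem 1 goes beyond this case of Theorem 6 in three respects: it includes the endpoint value of $\alpha$, it covers convex $f$, and its counterexamples start with $x_{-1}=x_0$.

## 4 The numerical schemes for $\beta=-1$ and $\beta=-\frac12$

Theorem 5 with $k=2$ gives the following.

**Corollary 7.** *Let $\alpha\in\mathbb R$, $\beta\in\{-1,-\frac12\}$ and $sL|\beta|<\sigma-\alpha$. Assume that the function (4) is a KL function, as it is for admissible problems. Then every bounded sequence generated by (2) satisfies $x_{2n}\to p$ and $x_{2n+1}\to q$, where $(p,q)$ is critical for $E$ and $p,q,p,q,\dots$ satisfies the recursion.*

The sequence is bounded whenever $E$ is coercive, by inequality (16) below. For instance, let $f$ be convex, $\beta=-\frac12$ and $\alpha>-1$. Then
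$$E(p,q)\ge2(f+g)\Big(\frac{p+q}2\Big)+\frac{1+\alpha}{2s}\|p-q\|^2,$$
so it suffices that $f+g$ be coercive.

**Lemma 8.** *Let $\alpha,\beta\in\mathbb R$ satisfy $sL|1+2\beta|<1+\sigma+2\alpha$. If $p,q,p,q,\dots$ satisfies the recursion (2), then $p=q$ and this point is critical for $f+g$.*

*Proof.* Let $w$ and $w'$ be the arguments of the proximal map that produce $p$ and $q$. Then
$$w-w'=-(1+2\alpha)(p-q)-s\big(\nabla g(z)-\nabla g(z')\big),\qquad\|z-z'\|=|1+2\beta|\,\|p-q\|.$$
By (6), $\sigma\|p-q\|^2\le\big(sL|1+2\beta|-1-2\alpha\big)\|p-q\|^2$, so $p=q$. Now $p\in\operatorname{prox}_{sf}(p-s\nabla g(p))$ gives $-\nabla g(p)\in\partial f(p)$. ∎

We shall use an elementary fact about the recursion
$$x_{n+1}=c_0x_n-x_{n-1},\qquad|c_0|<2.\tag{10}$$
Its solutions have the form $\operatorname{Re}(Ce^{\mathrm in\vartheta})$, with $2\cos\vartheta=c_0$ and $0<\vartheta<\pi$. Hence every non-zero solution is bounded and is not asymptotically $2$-periodic.

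*Proof of Theorem 3.* (a) Sufficiency follows from Corollary 7 and Lemma 8 with $\sigma=1$. If $sL\ge2(1-\alpha)$, take $f=0$ and $g(x)=\frac{1-\alpha}sx^2$ on $\mathbb R$. Then (2) becomes (10) with $c_0=2\alpha$, and we start from $x_0\neq0$.

(b) Take $f=0$ and $g(x)=\frac2sx^2$. The characteristic roots $\lambda_1,\lambda_2$ of the resulting linear recursion satisfy $(1-\lambda_1)(1-\lambda_2)=4$. So neither root equals $1$, and one of them, say $\lambda_1$, has modulus at least $1$. Since $x_{-1}=x_0$,
$$x_{n+1}-\lambda_2x_n=\lambda_1^{n+1}(1-\lambda_2)x_0 .$$
For $x_0\ne0$ the sequence does not tend to $0$, which is the only possible limit. ∎

Next we show that the step size bound in Theorem 1 is exact. From now on we write $a=-\alpha$ and $b=-\beta$. With $s=1$, algorithm (2) reads
$$x_{n+1}\in\operatorname{prox}_f(w_n),\qquad w_n=(1-a)x_n+ax_{n-1}-\nabla g(z_n),\qquad z_n=(1-b)x_n+bx_{n-1}.\tag{11}$$

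**Lemma 9.** *Let $\alpha\le-\frac{1+\sigma}2$, $\beta\in\{-1,-\frac12\}$ and $sL|\beta|\ge\sigma-\alpha$. Then, for some admissible problem with $m\le2$, algorithm (2) generates a bounded sequence that is not asymptotically $2$-periodic.*

*Proof.* Put $c=(\sigma+a)/b$, so that $0<c\le h$. For $g(x)=\frac c2x^2-\nu x$ on $\mathbb R$ we have
$$w_n=c_0x_n-\sigma x_{n-1}+\nu,\qquad c_0=\begin{cases}1-2a-\sigma&\text{if }b=\frac12,\\ 1-a&\text{if }b=1.\end{cases}$$

**Case I:** $b=\frac12$, or $b=1$ and $a\ge1+\sigma$. Then $c_0\le-\sigma$. Take $\nu=\frac{1+\sigma}2$, with $f=\iota_{\{0,1\}}$ if $\sigma=0$ and $f=\iota_{[0,1]}$ if $\sigma=1$. We have $1\in\operatorname{prox}_f(\nu)$, and $0\in\operatorname{prox}_f(w)$ for all $w\le\nu-\sigma$. So from $x_{-1}=x_0=0$ we obtain the $3$-periodic sequence $0,0,1,0,0,1,\dots$

**Case II:** $b=1$, $\sigma=1$ and $1\le a<2$. With $f=0$ and $\nu=0$ we obtain (10), and we start from $x_0\ne0$.

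**Case III:** $b=1$, $\sigma=0$ and $\frac12\le a<1$. On $\mathbb R^2$ take $g(t,\xi)=\frac a2(\xi^2-t^2)$, whose gradient is $a$-Lipschitz. Put $e=1-a\in(0,\frac12]$ and $\mu=3a-1\ge\frac12$. Then
$$w_n=(et_n+2at_{n-1},\ e\xi_n).$$
Let $f(x)=-\frac12\|x\|^2$ at the points $P_\pm=(1,\pm1)$ and $Q=(-1,0)$. Let $f(S)=2-\frac12\|S\|^2$ at $S=(-1,2)$, and $f=+\infty$ elsewhere. For $w=(w^1,w^2)$, the set $\operatorname{prox}_f(w)$ consists of those points whose score is largest, where the scores are
$$P_\pm:\ w^1\pm w^2,\qquad Q:\ -w^1,\qquad S:\ -w^1+2w^2-2.$$
Start from $x_0=(1,6/e)$. Then $w_0=(1+a,6)$ gives $x_1=S$, and $w_1=(\mu,2e)$ gives $x_2=P_+$.

From then on, $x_n=P_\pm$ and $t_{n-1}=-1$ give $w_n=(-\mu,\pm e)$, hence $x_{n+1}=Q$. Next, $x_n=Q$ and $t_{n-1}=1$ give $w_n=(\mu,0)$, so both $P_+$ and $P_-$ may be chosen. We obtain the $4$-periodic sequence $P_+,Q,P_-,Q,\dots$ ∎

These examples are built at the threshold itself, and for $\sigma=0$ they use ties in the proximal step. The examples of the next section have no ties.

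## 5 The numerical schemes for the other values of $\beta$

We first show that the two players of Section 1.1 can be given arbitrary small responses to each other.

**Proposition 10.** *Let $\alpha\le-\frac{1+\sigma}2$, $\beta\notin\{-1,-\frac12\}$, $s>0$, $d\ge1$ and $r>0$. There exist $\varepsilon,r'>0$ with the following property.*

*Let $X,Y:\mathbb R^d\to\mathbb R^d$ be semi-algebraic $C^2$ maps whose $C^2$ norms on the ball of radius $r'$ are at most $\varepsilon$. Then there are $R,T>0$ and an admissible problem on $\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R$, with $\operatorname{dom}f$ compact, for which the following holds. Suppose that*
$$p_{j+1}=p_j+X(q_j),\qquad q_{j+1}=q_j+Y(p_{j+1}),\qquad\|p_j\|,\|q_j\|\le r\qquad(j\ge0).\tag{12}$$
*Put $\zeta_0=q_0$ if $\beta\ne0$, and $\zeta_0=q_0-Y(p_0)$ if $\beta=0$. Then from every starting point*
$$x_0=(-\alpha p_0,\zeta_0,t_0,\tau_0),\qquad|t_0+R|<1,\quad|\tau_0-T|<1,$$
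*algorithm (2) generates exactly one sequence, namely*
$$x_{2j+1}=(p_j,0,R,0),\qquad x_{2j+2}=(0,q_j,-R,0)\qquad(j\ge0).$$

*Proof.* We use the form (11) and write $x=(\xi,\zeta,t,\tau)$. By assumption $b\ne1$ and $\gamma:=2b-1\ne0$. Since $2a-1\ge\sigma$, we can fix $c$ with $|c|<h$ and
$$\mu:=2a-1-c\gamma>\sigma.$$
Put $h_0=h-|c|$. The remaining constants will be chosen in the order $\varepsilon$, $R$, $T$.

**Step I. The function $f$.** Let
$$S_+=\{(\xi,0,R,0):\|\xi\|\le r\},\qquad S_-=\{(0,\zeta,-R,0):\|\zeta\|\le r\}.$$
Let $D=S_+\cup S_-$ if $\sigma=0$, and let $D$ be the convex hull of this union if $\sigma=1$. Define
$$f(x)=\frac{a-1}2\big(\|\xi\|^2+\|\zeta\|^2\big)+\iota_D(x).$$
This function is semi-algebraic, lower semicontinuous and bounded from below. It is convex if $\sigma=1$, because then $a\ge1$. We claim that, for $w=(w_\xi,w_\zeta,w_t,w_\tau)$,
$$\begin{aligned}\|w_\xi\|\le ar,\quad w_t>\sigma R+\frac{r\|w_\zeta\|}{2R}\ &\Longrightarrow\ \operatorname{prox}_f(w)=\{(w_\xi/a,0,R,0)\},\\ \|w_\zeta\|\le ar,\quad -w_t>\sigma R+\frac{r\|w_\xi\|}{2R}\ &\Longrightarrow\ \operatorname{prox}_f(w)=\{(0,w_\zeta/a,-R,0)\}.\end{aligned}\tag{13}$$

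By symmetry it is enough to prove the first implication. Up to a constant, the proximal objective on $D$ equals
$$\frac a2\|\xi-w_\xi/a\|^2+\frac a2\|\zeta\|^2-\langle w_\zeta,\zeta\rangle+(R-t)\Big(w_t-\frac{R+t}2\Big).$$
On $D$ we have $\|\zeta\|\le r\frac{R-t}{2R}$. We also have $\frac{R+t}2\le\sigma R$ whenever $t\ne R$. So the expression is at least
$$\frac a2\|\xi-w_\xi/a\|^2+\frac a2\|\zeta\|^2+(R-t)\Big(w_t-\sigma R-\frac{r\|w_\zeta\|}{2R}\Big).$$
It therefore vanishes at $(w_\xi/a,0,R,0)$ and is positive elsewhere on $D$.

**Step II. The function $g$.** Put $\varrho=(|b|+|1-b|)r$ and $r'=2\varrho/|1-b|$, and define
$$\Gamma_+(\xi,\zeta)=-a\Big\langle\xi,X\Big(\frac{\zeta}{1-b}\Big)\Big\rangle\psi\Big(\frac{(\xi,\zeta)}\varrho\Big),\qquad\Gamma_-(\xi,\zeta)=-a\Big\langle\zeta,Y\Big(\frac{\xi}{1-b}\Big)\Big\rangle\psi\Big(\frac{(\xi,\zeta)}\varrho\Big).$$
The $C^2$ norms of $\Gamma_\pm$ are at most $C\varepsilon$, where $C$ depends only on $a,b,r,d$. Fix $\varepsilon\le1$ so that $\|\nabla^2\Gamma_\pm\|\le h_0/2$.

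Now put $\delta=\frac14\min\{1,|1-b|\}$, $x^\circ=(0,0,-R,T)$ and $\nu=(1-c+\mu)R$, and define
$$G_\pm(x)=\Gamma_\pm(\xi,\zeta)\,\psi\Big(\frac{3\,(t\mp\gamma R,\ \tau)}{|\gamma|R}\Big),\qquad G_0(x)=-\nu(t+R)\,\psi\Big(\frac{x-x^\circ}{\delta T}\Big),$$
$$g(x)=\frac c2t^2+G_+(x)+G_-(x)+G_0(x).$$

The supports of $G_+$ and $G_-$ are disjoint and lie in $\{|\tau|\le|\gamma|R\}$. Moreover $\|\nabla^2G_\pm\|\le h_0/2+O(1/R)$, which is at most $h_0$ for large $R$.

The support of $G_0$ lies in $\{|\tau-T|\le2\delta T\}\subseteq\{\tau\ge T/2\}$, and $\|\nabla^2G_0\|=O(1/T)$ for fixed $R$. For large $T$, the three supports are therefore disjoint and $\|\nabla^2g\|\le|c|+h_0=h$. Thus the problem is admissible.

At all the points $z_n$ met below, the partial gradient of $g$ in $(\xi,\zeta)$ is either $0$ or $\nabla\Gamma_\pm$. Hence the components $w_\xi,w_\zeta$ of $w_n$ are bounded independently of $R$ and $T$. We shall also find $w_t=\pm\mu R+O(1)$, with an error independent of $R$ and $T$. Since $\mu>\sigma$, the corresponding condition on $w_t$ in (13) holds once $R$ is large. We fix such an $R$, and then take $T$ large.

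**Step III. The first two iterations.** The point $z_0=x_0$ lies in the ball of radius $\delta T$ about $x^\circ$. So $\nabla g(z_0)=(0,0,ct_0-\nu,0)$, and $w_0$ has
$$w_\xi=ap_0,\qquad w_t=\mu R+(1-c)(t_0+R).$$
By (13), $x_1=(p_0,0,R,0)$.

If $b\ne0$, the last coordinate of $z_1$ is $b\tau_0$. For large $T$ we have $|b\tau_0|>|\gamma|R$ and $|b\tau_0-T|>2\delta T$. So $z_1$ lies outside all three supports, and $w_1$ has $w_\zeta=a\zeta_0=aq_0$.

If $b=0$, then $z_1=x_1$ and $\gamma=-1$. So $g=\frac c2t^2+\Gamma_-$ near $z_1$, and $w_\zeta=a\zeta_0+aY(p_0)=aq_0$.

In both cases $w_t=-\mu R+(a-cb)(t_0+R)$. By (13), $x_2=(0,q_0,-R,0)$.

**Step IV. The induction.** Let $x_{n-1}=(p_j,0,R,0)$ and $x_n=(0,q_j,-R,0)$. Then
$$z_n=\big(bp_j,(1-b)q_j,\gamma R,0\big).$$
Near this point $g=\frac c2t^2+\Gamma_+$. Since $\|(bp_j,(1-b)q_j)\|\le\varrho$, we get $\nabla_\xi g(z_n)=-aX(q_j)$. Hence
$$w_\xi=ap_j+aX(q_j)=ap_{j+1},\qquad w_t=(2a-1-c\gamma)R=\mu R,$$
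and (13) gives $x_{n+1}=(p_{j+1},0,R,0)$.

At the next step $z_{n+1}=\big((1-b)p_{j+1},bq_j,-\gamma R,0\big)$. The same computation with $\Gamma_-$ gives
$$w_\zeta=aq_j+aY(p_{j+1})=aq_{j+1},\qquad w_t=-\mu R.$$
Thus $x_{n+2}=(0,q_{j+1},-R,0)$. ∎

*Proof of Theorem 1.* The implication (ii)⇒(i) is Corollary 7. If $\beta\in\{-1,-\frac12\}$ and the step size bound fails, then Lemma 9 disproves (i).

Let $\beta\notin\{-1,-\frac12\}$. Apply Proposition 10 with $d=r=1$, $X(q)=\eta q$ and $Y(p)=-\eta p$, where $\eta>0$ is small. The map $(p_j,q_j)\mapsto(p_{j+1},q_{j+1})$ is linear, with determinant $1$ and trace $2-\eta^2$. It is therefore conjugate to a non-trivial rotation. Every sufficiently small $(p_0,q_0)\ne0$ gives a solution of (12) that does not converge. The corresponding points $x_0$ fill an open subset of $\mathbb R^4$. ∎

To remove the smallness of $X$ and $Y$, we use this rotation as a clock and spread one application of $\Phi$ over many iterations.

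*Proof of Theorem 2.* Put $A=\Phi-I$, $B=I-\Phi^{-1}$ and $\kappa(t)=\max\{0,t-\frac34\}^3$. For a large integer $N$, let
$$\eta=2\sin\frac\pi N,\qquad p'_j=-\cos\frac{(2j-1)\pi}N,\qquad q'_j=\sin\frac{2j\pi}N .$$
These sequences have period $N$ and satisfy
$$p'_{j+1}=p'_j+\eta q'_j,\qquad q'_{j+1}=q'_j-\eta p'_{j+1}.$$
Define $\lambda_1,\lambda_2>0$ by
$$\lambda_1\sum_{j=0}^{N-1}\kappa(q'_j)=\lambda_2\sum_{j=0}^{N-1}\kappa(p'_{j+1})=1.$$
Comparing the sums with Riemann integrals shows that $\lambda_1,\lambda_2=O(1/N)$. On $\mathbb R^d\times\mathbb R$, define
$$X(v,q')=\big(\lambda_1\kappa(q')A(v),\ \eta q'\big),\qquad Y(u,p')=\big(\lambda_2\kappa(p')B(u),\ -\eta p'\big).$$
These maps are semi-algebraic and $C^2$, and their $C^2$ norms on any fixed ball are $O(1/N)$. So for large $N$ we may apply Proposition 10, with $d+1$ and $r+1$ in place of $d$ and $r$.

Start the recursion in (12) at $p_0=(u,p'_0)$ and $q_0=(u,q'_0)$. Then $p_j=(u_j,p'_j)$ and $q_j=(v_j,q'_j)$, where
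$$u_{j+1}=u_j+\lambda_1\kappa(q'_j)A(v_j),\qquad v_{j+1}=v_j+\lambda_2\kappa(p'_{j+1})B(u_{j+1}).$$
Let $0\le j<N$. Since $\frac34>\frac{\sqrt2}2$, the first increment can be non-zero only if $2j<\frac{3N}4$, and the second only if $2j+1>\frac{3N}4$. So within one period, all changes of $u_j$ occur before all changes of $v_j$.

First $u_j$ moves along the segment from $u$ to $u+A(u)=\Phi(u)$, while $v_j=u$. Then $v_j$ moves along the same segment, to $u+B(\Phi(u))=\Phi(u)$. Thus $u_N=v_N=\Phi(u)$, and by induction $u_{Nj}=v_{Nj}=\Phi^j(u)$.

All these segments lie in the ball of radius $r$, so $\|p_j\|,\|q_j\|\le r+1$. The conclusion follows from Proposition 10. ∎

**Remark 11.** For PADISNO, the proofs above use the hypothesis on $\alpha$ only to get $a>0$ and $\mu>0$. Hence Theorem 2 holds whenever
$$\alpha<0,\qquad\beta\notin\{-1,-\tfrac12\},\qquad1+2\alpha<sL|1+2\beta|.$$
If the last inequality is strictly reversed, Lemma 8 excludes orbits of minimal period two. So, apart from the case of equality, arbitrary dynamics become possible as soon as period two does.

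## 6 An application to image restoration

The restoration model of [6, 13] is problem (1) with
$$f(x)=\lambda\|Wx\|_0,\qquad g(x)=\sum_i\log\big(1+(Mx-x^{\rm obs})_i^2\big).$$
Here $\lambda>0$, $W$ is an orthogonal wavelet transform and $M$ is the blur operator. We may take $L=2\|M\|^2$. Both functions are definable in the o-minimal structure of the real exponential field, so (4) is a KL function.

**Corollary 12.** *For this problem let $\beta=-\frac12$, $\alpha<0$ and $s<2|\alpha|/L$, and consider a bounded sequence generated by PADISNO. Then $(z_n)$ converges to a point $\bar z$. Moreover:*

(a) *if $\alpha>-\frac12$, then $x_n\to\bar z$ and $\bar z$ is critical for $f+g$;*

(b) *if $\alpha=-1$, then $\bar z$ is critical for $f+g$ and $\|W\nabla g(\bar z)\|_\infty\le\sqrt{2\lambda/s}$.*

*Proof.* Corollary 7 gives $z_n\to\bar z=\frac{p+q}2$, and Lemma 8 gives (a).

For $\alpha=-1$, both $x=p$ and $x=q$ satisfy $x\in\operatorname{prox}_{sf}(x-s\nabla g(\bar z))$. In the wavelet basis, this map is hard thresholding at the level $\sqrt{2\lambda s}$. So $v=W\nabla g(\bar z)$ satisfies $v_i=0$ where $(Wx)_i\ne0$, and $s|v_i|\le\sqrt{2\lambda s}$ elsewhere. In particular $v$ vanishes on the support of $W\bar z$, which means that $-\nabla g(\bar z)\in\partial f(\bar z)$. ∎

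For the value $\alpha=-0.4$ used in [13], and $\beta=-\frac12$, part (a) allows $s<0.8/L$ where (3) requires $s<0.1/L$. Part (b) produces a critical point for all $s<2/L$, although $f$ is not convex and $(x_n)$ is not guaranteed to converge.

## 7 Conclusions

Negative inertia turns the forward-backward method into a game between its even and its odd iterates. The game has a potential, for all problems, when the gradient is taken at the previous iterate or at the midpoint of the last two iterates. Once the inertia is strong enough to separate the players, these are the only two choices that keep the dynamics under control.

Our results concern stability and asymptotic behaviour, and we do not claim that the larger step sizes make the algorithms faster. We have also kept the parameters constant. It remains open how fast a sequence $(\beta_n)$ must approach an exceptional value for Corollary 7 to persist, and what the analogue of Theorem 6 is for convex $f$.

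## Appendix A. Proof of Theorem 5

**Step I. The scheme is a cyclic block method.** By (V2), the average $\bar u_l$ depends on $u_i$ exactly when $l\in i+H$, and then $\bar u_l=\bar u_i$. So, as a function of $u_i$, the sum $\sum_lg(\bar u_l)$ equals $b_k^{-1}g(\bar u_i)$ plus a constant. The variable $u_i$ enters $\bar u_i$ with the coefficient $b_k$.

By (V1), the gradient in $u_i$ of the quadratic part of $\Psi$ is $\frac1s\sum_{j<k}a_j(u_i-u_{i-j})$. Its Hessian in $u_i$ is $\frac{1-a_k}sI$. Consequently,
$$\nabla_i\Psi(u)=\nabla g(\bar u_i)+\frac1s\Big(u_i-\sum_{j=1}^ka_ju_{i-j}\Big).$$
If $u'$ is obtained from $u$ by adding a vector $v$ to the block $i$, the descent lemma for $g$ gives
$$\Psi(u')\le\Psi(u)+\langle\nabla_i\Psi(u),v\rangle+\frac12\Big(Lb_k+\frac{1-a_k}s\Big)\|v\|^2.\tag{14}$$

Let $U_n\in(\mathbb R^m)^k$ have as its block $i$ the point among $x_{n-k+1},\dots,x_n$ whose index is congruent to $i$ modulo $k$. Passing from $U_{n-1}$ to $U_n$ replaces $x_{n-k}$ by $x_n$ in the block $n$. By the formula for $\nabla_i\Psi$, scheme (8) is exactly
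$$x_n\in\operatorname{prox}_{sf}\big(x_{n-k}-s\nabla_n\Psi(U_{n-1})\big).\tag{15}$$

**Step II. Descent.** Let $n>k$, so that $E(U_{n-1})$ is finite, and put $d_n=x_n-x_{n-k}$. Inequality (5), applied to (15) with $x=x_{n-k}$, gives
$$f(x_n)+\langle\nabla_n\Psi(U_{n-1}),d_n\rangle+\frac{1+\sigma}{2s}\|d_n\|^2\le f(x_{n-k}).$$
Combining this with (14), we obtain
$$E(U_{n-1})-E(U_n)\ge\frac{\sigma+a_k-sLb_k}{2s}\|d_n\|^2.\tag{16}$$
Summing over $k$ consecutive indices gives (H1) for $F=E$ and $V_j=U_{jk}$, $j\ge1$.

**Step III. The conditions (H2) and (H3).** We have $\partial E(u)=\prod_i\partial f(u_i)+\nabla\Psi(u)$. By (15), the vector with the blocks
$$-\frac1sd_n+\nabla_n\Psi(V_{j+1})-\nabla_n\Psi(U_{n-1}),\qquad jk<n\le(j+1)k,$$
belongs to $\partial E(V_{j+1})$. Since $\nabla\Psi$ is Lipschitz and $\|V_{j+1}-U_{n-1}\|\le\|V_{j+1}-V_j\|$, condition (H2) follows.

By boundedness, there is a subsequence along which $V_j$ converges, together with the $k$ arguments of the proximal map that produced its blocks. Then (7) gives (H3).

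Theorem 4 now yields the summability, the convergence to a critical point of $E$, and the rates. Passing to the limit in (8) by means of (7) shows that the limits form a $k$-periodic solution. ∎

## Appendix B. Proof of Theorem 6

The implication (ii)⇒(i) follows from Theorem 5. We assume that (ii) fails and construct a counterexample with $s=1$. Note that $a_k>0$, since it is the largest of weights that sum to $1$.

We work in $\mathbb R^k\times\mathbb C^k$, viewed as a real Euclidean space, and write $x=(t,\xi)$. Let $(e_l)_{l\in\mathbb Z_k}$ be the standard basis of $\mathbb R^k$. Given unit vectors $v_l\in\mathbb C^k$ and numbers $\lambda,R>0$, put
$$D=\bigcup_{l\in\mathbb Z_k}D_l,\qquad D_l=\{(Re_l,\omega v_l):\omega\in\mathbb C,\ |\omega|\le1\},\qquad f=\frac{\lambda-1}2\|\xi\|^2+\iota_D .$$
On $D_l$, the proximal objective at $w=(w_t,w_\xi)$ equals, up to a constant independent of $l$,
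$$\frac\lambda2|\omega|^2-\operatorname{Re}(\bar\omega\,v_l^*w_\xi)-R\,(w_t)_l .\tag{17}$$

Suppose that $x_{n-j}\in D_{n-j}$ for $1\le j\le k$. Suppose also that, at the point where the gradient is evaluated, $\nabla_tg=0$ and $\nabla_\xi g$ is bounded independently of $R$. Then $w_t=R\sum_ja_je_{n-j}$, whose strictly largest coordinate is the $n$-th, equal to $Ra_k$. So for large $R$ the minimizer of (17) lies in $D_n$. It is given by $\omega=v_n^*w_\xi/\lambda$, provided this number has modulus at most $1$.

In the first two cases below we look for a solution of (8) of the form
$$x_n=(Re_n,e^{\mathrm in\vartheta}v_n).\tag{18}$$

**Case I: (V1) fails.** Choose $j$ with $a_j\ne a_{k-j}$. Then $2j\ne k$. Take $g=0$, and choose the vectors $v_l$ with
$$v_l^*v_l=1,\qquad v_l^*v_{l-j}=\mathrm i\varepsilon,\qquad v_l^*v_{l+j}=-\mathrm i\varepsilon,$$
and all other products equal to zero. This is possible for small $\varepsilon$, because the prescribed Gram matrix is Hermitian and positive definite. Along (18) we get
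$$v_n^*w_\xi=e^{\mathrm in\vartheta}\Lambda(\vartheta,\varepsilon),\qquad\Lambda(\vartheta,\varepsilon)=a_ke^{-\mathrm ik\vartheta}+\mathrm i\varepsilon P(\vartheta),\tag{19}$$
with $P(\vartheta)=a_je^{-\mathrm ij\vartheta}-a_{k-j}e^{-\mathrm i(k-j)\vartheta}$.

**Case II: (V2) fails.** Consider the subgroup
$$H=\{l\in\mathbb Z_k:b_{i+l}=b_i\text{ for all }i\}.$$
The weights $b_i$ are constant on $H$. If they vanished outside $H$, then (V2) would hold. So there is $j\notin H$ with $b_j\ne0$.

Let $(v_l)$ be the standard basis of $\mathbb C^k$. Along (18), the gradient used to compute $x_n$ is evaluated at a point with $t$-component $RZ_n$, where $Z_n=\sum_ib_ie_{n-i}$. We have $Z_n=Z_l$ exactly when $n-l\in H$. Write $Z_C$ for the common value on a coset $C$ of $H$.

Choose $\delta>0$ so that the points $Z_C$ are more than $4\delta$ apart. Put $\varrho=\sum_i|b_i|$ and
$$g(t,\xi)=-\varepsilon\,\psi\Big(\frac\xi\varrho\Big)\sum_C\psi\Big(\frac{t-RZ_C}{\delta R}\Big)\sum_{l\in C}\operatorname{Re}\big(\mathrm i\,\bar\xi_l\,\xi_{l-j}\big).$$
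This function is semi-algebraic. For small $\varepsilon$ it satisfies $\|\nabla^2g\|\le h$, uniformly in $R\ge1$.

At the evaluation point, only the coset $C$ containing $n$ contributes, and $\nabla_tg=0$. Since $j\notin H$, no index $l-j$ with $l\in C$ belongs to $C$. So the variable $\xi_n$ occurs only in the term $l=n$, and the gradient with respect to $\xi_n$ is
$$-\mathrm i\varepsilon\xi_{n-j}=-\mathrm i\varepsilon b_je^{\mathrm i(n-j)\vartheta}.$$
Thus (19) holds again, now with $P(\vartheta)=b_je^{-\mathrm ij\vartheta}$.

**Conclusion of Cases I and II.** In both cases $P(0)$ is real and non-zero. At $(\vartheta,\varepsilon)=(0,0)$ we have
$$\Lambda=a_k>0,\qquad\partial_\vartheta\operatorname{Im}\Lambda=-ka_k\ne0,\qquad\partial_\varepsilon\operatorname{Im}\Lambda=P(0)\ne0.$$
By the implicit function theorem, for small $\varepsilon>0$ there is $\vartheta$ with $0<|\vartheta|<\pi/k$ for which $\Lambda(\vartheta,\varepsilon)$ is real and positive. Take this value as $\lambda$, and then take $R$ large. The bounded sequence (18) solves (8), while
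$$\|x_{n+k}-x_n\|=|e^{\mathrm ik\vartheta}-1|>0\quad\text{for all }n.$$

**Case III: (V2) holds and $hb_k\ge a_k$.** Let $(v_l)$ be the standard basis. Take $g=\frac{a_k}{2b_k}\|\xi\|^2$, whose gradient is $h$-Lipschitz. Let $f$ be the indicator function of the finite set $\{(Re_l,\pm v_l):l\in\mathbb Z_k\}$.

As before, for large $R$ the proximal step selects the index $l=n$. Now
$$v_n^*w_\xi=\pm\Big(a_k-\frac{a_k}{b_k}\,b_k\Big)=0,$$
so either sign may be chosen at every step. Choosing the sign of $x_n$ opposite to that of $x_{n-k}$ gives a bounded sequence that is not asymptotically $k$-periodic. ∎
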